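# The Price of Stable Utilization: What a Small Borrower Can Extract from a DeFi Lending Pool with Lagged Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A lending pool pays its lenders the borrow rate times utilization, so one rate has to steer both sides of the market. We ask whether a pool can hold its target utilization without rewarding a borrower who switches a loan on and off. We study the AgileRate market model without noise, with fixed smooth demand and supply curves, a one-slot response lag, and one strategic borrower. To leading order as this borrower's capacity tends to zero, we determine its minimax payoff over all controllers that keep the pool near its target with small mean and mean-square utilization error. Controllers may be nonlinear, randomized, and informed of both curves.

The answer changes at supply elasticity $e=1$. Below one, a controller can make timing worthless. From one upward, a threshold strategy beats every constant position, for a range of outside rates, against every such controller that has no reserve. AgileRate's linear supply curve always has $e>1$. For $e\ge1$, the gain can be removed exactly when the reserve can hold $e/(1+e)$ of one slot's interest on the borrower's capacity. For the linearized model with general finite lags, under a nondegeneracy condition, a Pick matrix gives the unavoidable gain.

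## 1 Introduction

**Utilization targets.** Lending pools in decentralized finance (DeFi) adjust the borrow rate to keep a chosen fraction of deposits on loan. In AgileRate [1], Bastankhah, Nadkarni, Wang and Viswanath model borrowers as responding to the previous slot's rate $r_t$, and lenders as responding to the previous slot's yield $r_tU_t$, where $U_t$ is utilization. They design a controller that learns the rate $r^*$ at which these responses produce the target $U^*$.

**Existing robustness guarantees.** That paper bounds how far a strategic user can move the steady-state rate. It attributes the vulnerability to adaptivity and recommends making users more elastic. Chitra, Erins and Kulkarni [2] give time-varying attacks on proportional and proportional-integral controllers, and also find that elasticity helps. Neither analysis says what is unavoidable when the controller can be redesigned freely.

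**Stability versus robustness.** Suppose the controller already knows the market and has nothing to learn. *Can it stabilize utilization without paying a borrower to disturb it?*

The difficulty comes from the product $r_tU_t$. At a fixed borrow rate, extra debt raises the lenders' yield and attracts deposits. If supply is elastic enough, the inflow overshoots by more than the original disturbance. To damp it, the controller must cut the borrow rate while utilization is high. Borrowing is then cheapest when the pool is busiest, and a borrower can make it busy.

We compute how much of this effect the best controller can remove. Appendix B discusses earlier work, and Appendix C contains the proofs.

### 1.1 Our Contributions

The first three results concern fixed smooth curves, no noise, a one-slot lag, and one borrower whose capacity tends to zero. They range over the accurate controllers defined in Section 2.3.

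**An optimal controller** (Section 3). We construct a controller that holds the borrower's payoff to an explicit value $W$, up to an arbitrarily small error. It uses the curves but does not need the borrower's outside rate.

**A matching attack** (Sections 4.1 and 4.2). A constant position or a threshold rule, chosen independently of the controller, earns $W$ in the limit. If $e>1$ and there is no reserve, the borrower can pay less on average than the rate that would prevail in its absence. In that case the optimal controller improves on one that corrects utilization in a single slot by less than a factor of two in worst-case timing gain.

**The reserve that removes the gain** (Section 4.3). For $e\ge1$, room for $e/(1+e)$ of one slot's interest on the borrower's capacity is necessary and sufficient. Without a reserve, more elastic supply never reduces the worst-case gain.

**General lags** (Section 4.4). In the linearized model with nondegenerate finite lag profiles, we characterize the unavoidable gain per unit of squared disturbance.

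## 2 Problem formulation

### 2.1 Market participants and pool mechanics

**Truthful users.** Demand $f$ is a nonincreasing function of the borrow rate, and supply $g$ is an increasing function of the lenders' yield. The target $U^*\in(0,1)$ is attained at $r^*>0$. That is, with $y^*=r^*U^*$, $B^*=f(r^*)$ and $L^*=g(y^*)$, we have $B^*=U^*L^*$. Both curves are positive and twice continuously differentiable near this point. Their elasticities are

$$d=-\frac{r^*f'(r^*)}{B^*}\ge0,\qquad e=\frac{y^*g'(y^*)}{L^*}>0,\qquad S=d+e .$$

The supply curve of [1] is $g(y)=\mathtt a^l y-\mathtt b^l$ with $\mathtt a^l,\mathtt b^l>0$. At any target inside its linear range,

$$e=1+\mathtt b^l/L^*>1 .$$

**Strategic borrower and reserve.** One further borrower can take up to $\delta B^*$ of debt. The protocol can hold a reserve of up to $\sigma\delta r^*B^*$. Thus $\sigma\ge0$ counts slots of interest on that borrower's capacity. The pool of [1] distributes all interest and has $\sigma=0$.

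**Order of play.** Initially $r_0=r^*$, $y_0=y^*$ and $s_0=0$. Each slot $t\ge1$ has three steps.

1. Truthful borrowers hold $f(r_{t-1})$, and lenders hold $L_t=g(y_{t-1})$.
2. The strategic borrower chooses $b_t\in[0,1]$. Total debt is $B_t=f(r_{t-1})+\delta B^*b_t$, and $U_t=B_t/L_t$.
3. The controller chooses $r_t$ and a reserve level $s_t\in[0,\sigma]$. The lenders' yield is determined by
$$y_tL_t=r_tB_t-\delta r^*B^*(s_t-s_{t-1}).$$

We measure deviations in units of $\delta$:

$$r_t=r^*(1+\delta x_t),\quad y_t=y^*(1+\delta z_t),\quad U_t=U^*(1+\delta u_t),\quad \frac{f(r_{t-1})}{g(y_{t-1})}=U^*(1+\delta v_t).$$

Here $v_t$ describes utilization without the strategic loan. We also set $q_t=v_t+s_{t-1}$, which the borrower observes before it moves.

### 2.2 The borrower's incentives

As in [1], the borrower funds the rest of its needs at an outside rate. Write this rate as $r^b=r^*(1+\delta a/S)$ with $a\in\mathbb R$. Its saving from using the pool in slot $t$ is

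$$\delta B^*b_t(r^b-r_t)=\frac{\delta^2r^*B^*}{S}\,\pi_t,\qquad \pi_t=b_t(a-Sx_t).\tag{1}$$

It maximizes the long-run average of $\pi_t$. We write $\langle\cdot\rangle_T$ for an average over slots $1,\dots,T$.

### 2.3 Protocol objectives

Fix a sufficiently small $\eta>0$, depending only on the curves and the target. A run *stays in the band* if $|r_t/r^*-1|\le\eta$ and $|U_t/U^*-1|\le\eta$ for all $t$. The liquidity caps in [1] do not bind on such runs.

A controller is any rule for step 3. It may use the whole history, randomness, and $f,g,\delta$. In particular, it can recover $b_t$ from $B_t$. It is **$\zeta$-accurate** if every run, whatever the borrower does, stays in the band and satisfies

$$\limsup_{T\to\infty}\Big(\big|\langle U/U^*-1\rangle_T\big|+\big\langle (U/U^*-1)^2\big\rangle_T\Big)\le\zeta .$$

Our controllers have $\zeta=O(\delta^2)$. Our attack needs only $\zeta=o(\delta)$, so it also covers controllers whose reactions are much larger than the disturbance.

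Define

$$W_0(a)=\max_{0\le p\le1}(ap-p^2),$$

$$W(a)=\max\Big\{W_0(a),\ \max_{\frac1{1+e}\le p\le\frac e{1+e}}\big[ap-p^2+\big(e-(1+e)\sigma\big)p(1-p)\big]\Big\}.\tag{2}$$

For $e<1$ the inner range is empty and $W=W_0$. We will see that $W_0$ is the payoff of the best constant position, so it already includes the benefit of withholding demand. We call any excess over $W_0$ the **timing premium**.

### 2.4 Baseline

A static curve sets $r_t=\phi(U_t)$. When $e>1$, even a perfectly calibrated nondecreasing curve has an unstable target.

**Proposition 1.** *Let $e>1$, $\sigma=0$ and $b_t\equiv0$. Let $\phi$ be continuous and nondecreasing, with $\phi(U^*)=r^*$. For every $e'\in(1,e)$ and every $U_t$ sufficiently close to $U^*$,*

$$|U_{t+1}-U^*|\ge e'|U_t-U^*| .$$

This is a cobweb instability [8]. It includes the constant rate $\phi\equiv r^*$, so zero rate deviation in the sense of [1] does not by itself give stable utilization.

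## 3 Protocol design

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all sufficiently small $\delta$, some $C_\varepsilon\delta^2$-accurate controller satisfies*

$$\limsup_{T\to\infty}\langle\pi\rangle_T\le W(a)+\varepsilon$$

*on every run, simultaneously for all $a\in\mathbb R$.*

For $e<1$, the controller posts the first-order equilibrium rate for the current debt, $x_t=b_t/S$, and utilization settles by itself.

For $e\ge1$, it uses Algorithm 1 in Appendix A. The algorithm maintains a reference position $p$ and penalizes sustained departures from it. It also penalizes any single position outside the interval $[(1+e)p-e,\ (1+e)p]$. Each penalty moves utilization and must be followed by a correction. Outside this interval, the borrower cannot recover the penalty by exploiting the correction. When $\frac1{1+e}\le p\le\frac e{1+e}$, the interval contains every feasible position. This explains the range of $p$ in (2).

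## 4 Adversarial analysis

### 4.1 Arbitrary controllers

**Theorem 3.** *There is a constant $C$ such that the following holds for all sufficiently small $\delta$, every $a$, and every $\zeta$-accurate controller. Put $\varepsilon_0=C(\delta+\zeta/\delta)$.*

*(i) A constant position $b_t\equiv p$ gives $\limsup_T|\langle\pi\rangle_T-(ap-p^2)|\le\varepsilon_0$.*

*(ii) Let $\frac1{1+e}\le p\le\frac e{1+e}$ and $\tau=p+\sigma(1-p)-\frac{a+e}{1+e}$. The strategy $b_t=\mathbf 1\{q_t>\tau\}$ gives, on every run,*

$$\liminf_{T\to\infty}\langle\pi\rangle_T\ge ap-p^2+\big(e-(1+e)\sigma\big)p(1-p)-\varepsilon_0 .$$

Without a reserve, strategy (ii) borrows everything when the other users' utilization is above a fixed level, and nothing otherwise. It uses no model of the controller.

**Corollary 4.** *Let $\delta\to0$ with $\zeta/\delta\to0$ and $\zeta/\delta^2\to\infty$. The borrower's minimax long-run payoff over $\zeta$-accurate controllers tends to $W(a)$. Moreover,*

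$$\max_a\big(W(a)-W_0(a)\big)=\begin{cases}0,&e<1,\\[2pt] \tfrac14\big(e-(1+e)\sigma\big)^+,&e\ge1.\end{cases}\tag{3}$$

*If $\sigma=0$, then*

$$W(0)=\begin{cases}0,&e\le1,\\[2pt] \dfrac{e-1}{e+1},&1\le e\le2,\\[6pt] \dfrac{e^2}{4(e+1)},&e\ge2.\end{cases}$$

At $a=0$ the outside rate is $r^*$. So for $e>1$ and $\sigma=0$, the borrower adds demand to the pool and still pays a debt-weighted average rate below $r^*$.

The limit is taken at fixed $e$. The accuracy constant of our controller for $e<1$ diverges as $e\uparrow1$, where (3) can jump.

### 4.2 Fast controllers

One might expect the premium to come mainly from reacting quickly. The next result shows that speed accounts for less than half of it.

**Proposition 5.** *Let $e\ge1$ and $\sigma=0$. For small $\delta$, the controller that chooses $r_t$ to make $v_{t+1}=-b_t$ is $O(\delta^2)$-accurate. With $b_0=0$, it satisfies $u_t=b_t-b_{t-1}+O(\delta)$ and*

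$$\limsup_T\langle\pi\rangle_T\le W_0(a)+\frac{2e-1}{4}+O(\delta).$$

To first order, this controller restores the target one slot after any change of position. By (3), no accurate controller brings the limiting worst-case premium below $e/4$, however slowly it adapts.

### 4.3 Mitigating the attack

**Elasticity.** For $e\ge1$ and $\sigma=0$, equations (1) and (3) give a leading-order worst-case premium of

$$\frac{e}{d+e}\cdot\frac{\delta^2r^*B^*}{4}$$

per slot. More elastic demand lowers it. More elastic supply raises it whenever $d>0$, even though it lowers the steady price impact $\delta r^*/(d+e)$. The recommendation in [1] to increase elasticity therefore has opposite effects on the two sides of the market. This does not contradict the manipulation bounds of [1], which assume inelastic truthful lenders.

**Reserves.** For $e\ge1$, the premium vanishes for every outside rate if and only if

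$$\sigma\ge\frac{e}{1+e}.$$

The reserve lets the controller withhold interest from lenders when debt rises, so it need not cut the borrow rate. It starts empty and needs no outside funding. Its size is less than one slot's interest on the strategic borrower's capacity, however long the attack lasts.

### 4.4 General response lags

We now linearize around a steady state in which the borrower holds $p\in(0,1)$ and $a=2p$, so that $p$ is its best constant position. There is no reserve. In this subsection $w_t,x_t,u_t$ are the deviations of position, rate and utilization from that state, and they vanish for $t<0$. The model is

$$u_t=w_t-\sum_{k\ge1}d_kx_{t-k}-\sum_{k\ge1}e_k(x_{t-k}+u_{t-k}).\tag{4}$$

Here $D(\lambda)=\sum_k d_k\lambda^k$ and $E(\lambda)=\sum_k e_k\lambda^k$ are real polynomials, and $S=D(1)+E(1)>0$.

The borrower's payoff changes by $\sum_t(pw_t-pSx_t-Sw_tx_t)$. If the deviations are absolutely summable and the utilization errors sum to zero, then (4) gives $\sum w_t=S\sum x_t$. The change is then $-S\sum w_tx_t$. We therefore measure timing gains by $-\sum w_tx_t$.

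Let $\lambda_1,\dots,\lambda_n$ be the zeros of $1+E$ in the closed unit disk. We call the model *nondegenerate* if they are simple, lie in the open disk, and satisfy $D(\lambda_i)\ne1$. Put

$$\beta_i=\frac1{D(\lambda_i)-1},\qquad P_\mu=\left[\frac{\beta_i+\bar\beta_j+2\mu}{1-\lambda_i\bar\lambda_j}\right]_{i,j=1}^n .$$

Let $\mu^*$ be the least $\mu\ge0$ for which $P_\mu$ is positive semidefinite, with $\mu^*=0$ if $n=0$.

**Theorem 6.** *Suppose (4) is nondegenerate.*

*(i) If $\mu^*>0$, there is a nonzero, real, exponentially decaying sequence $w$ such that every bounded solution $(x,u)$ of (4) has $-\sum w_tx_t=\mu^*\sum w_t^2$.*

*(ii) For every $\mu>\mu^*$, some stabilizing causal linear controller with zero steady-state utilization error ensures $-\sum w_tx_t\le\mu\sum w_t^2$ for every real square-summable $w$.*

The schedule in (i) is fixed in advance and can be scaled to fit the borrower's capacity. The diagonal of $P_\mu$ shows that $\mu^*>0$ whenever $\operatorname{Re}D(\lambda_i)<1$ for some $i$. Three cases illustrate the theorem.

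- **One-slot lags.** For $e>1$ we have $\lambda_1=-1/e$ and $\mu^*=e/(d+e)$, the coefficient found in Section 4.3.
- **Pure delays.** Let $D=d\lambda^{\Delta_b}$ and $E=e\lambda^{\Delta_l}$ with $e>1$. If $\Delta_l$ does not divide $\Delta_b$, then $\sum_iD(\lambda_i)=0$. If the quotient is an odd integer, then $D(\lambda_i)\le0$. In both cases a nondegenerate model has $\mu^*>0$. This covers the lag pairs $(1,1)$ and $(26,16)$ fitted in [1], provided $e>1$.
- **Gradual lenders.** If $1>e_1>e_2>\dots>e_{\deg E}>0$, the Eneström–Kakeya theorem places all zeros of $1+E$ outside the closed disk. Then $\mu^*=0$, however large the total elasticity $E(1)$ is.

## 5 Conclusion

**Stability and robustness.** In the one-slot model with $e\ge1$ and no reserve, accurate control of utilization necessarily rewards a small borrower's timing at some outside rates. Equation (2) gives the optimal payoff to leading order. The premium survives both complete knowledge of the market and slow adaptation, while a small reserve removes it.

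**Limitations and future work.** We treat one strategic borrower, fixed curves, and no noise or transaction costs. Truthful users respond to past rates and do not anticipate the attack. The optimal controller knows the curves, and we do not show that a learning controller can match it. For general lags we solve only the linearized problem. Whether deployed pools have a supply response abrupt enough to force a premium is an empirical question that we do not address.

## A Details of the controller

**Algorithm 1** (for $e\ge1$). The parameters are a penalty $K$, a block length $N$, and a step size $\gamma$. Start with $\theta_1=0$. In block $n$:

1. Let $p=p_n$ be the point of $[0,1]$ nearest to $\theta_n$. Set
$$J=[(1+e)p-e,\ (1+e)p],\qquad[\ell,h]=J\cap[0,1],\qquad k=\min\Big\{\frac e{1+e},\frac\sigma{h-\ell}\Big\},$$
with $k=0$ if $h=\ell$. Note that $p\in[\ell,h]$.
2. In each slot $t$ of the block, let $b_t^\circ$ be the point of $[\ell,h]$ nearest to $b_t$, and put $j_t=b_t-b_t^\circ$.
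3. Let $Q_{t-1}$ be the sum of $b_i-p$ over the earlier slots of the block. Set $c_t=-4\operatorname{clip}(Q_{t-1}/\sqrt N)$, where clip projects onto $[-1,1]$. If $p=0$, use $c_t=-4$ instead. If $p=1$, use $c_t=4$.
4. Set $s_t=k(b_t^\circ-\ell)\in[0,\sigma]$, and choose $r_t$ so that $q_{t+1}=c_t-Kj_t$.
5. After the block, set $\theta_{n+1}=\theta_n-\gamma\bar u_n$, where $\bar u_n$ is the block average of $u_t$.

Lemma 7(ii) below shows that step 4 is feasible.

## B Related work

**Manipulation of lending pools.** Strategic withholding against static curves appears in [4] and is bounded in [1]. Khan and Cool [5] characterize the static curves under which a deposit cannot lower its owner's income. Baude et al. [6] optimize a borrower's position with the rate dynamics held fixed, and Bartoletti and Lipparini [7] formalize utilization attacks. Robust estimation from corrupted observations is studied in [1, 3].

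The closest work is [2]. Its attacker both borrows and lends against two specific controller families. It proposes separate borrow and supply rates and the use of a treasury as defenses, which anticipates our reserve qualitatively. It leaves the design of an elasticity-aware controller to future work. To our knowledge, no earlier paper proves that a timing gain is unavoidable for all accurate lending controllers, or identifies its minimax value or the reserve that removes it.

**Methods.** Profitable round trips are the standard test for manipulation in market impact models [9, 10]. There the impact law is given, whereas here the protocol chooses it subject to stability. The outer update of Algorithm 1 follows the idea of Blackwell approachability [11]. Theorem 6 applies the interpolation method of robust control [12]. That nonlinear controllers cannot evade such constraints is known for disturbance attenuation [13].

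## C Proofs

Implicit constants depend on the curves, the target and $\sigma$. Subscripts indicate further dependence. Throughout, $\delta$ is sufficiently small.

### C.1 Proof of Proposition 1

For $U_t>U^*$ we have $\phi(U_t)\ge r^*$. Monotonicity of $f$ and $g$ gives

$$U_{t+1}=\frac{f(\phi(U_t))}{g(\phi(U_t)U_t)}\le\frac{f(r^*)}{g(r^*U_t)}=U^*-e(U_t-U^*)+O\big((U_t-U^*)^2\big).$$

For $U_t<U^*$ the inequality is reversed. The claim follows in both cases. ∎

### C.2 Two lemmas

Put $M_t=1+|u_{t-1}|+|u_t|+|u_{t+1}|$, with $u_0=0$.

**Lemma 7.** *(i) On every run that stays in the band,*

$$u_t=q_t-s_{t-1}+b_t+O(\delta M_t^2),\tag{5}$$

$$-Sx_t=q_{t+1}+eq_t+eb_t-(1+e)s_t+O(\delta M_t^2).\tag{6}$$

*(ii) Fix $H$. For $\delta$ small in terms of $H$, a controller can realize in every slot any choice of $s_t\in[0,\sigma]$ and $v_{t+1}\in[-H,H]$ made after seeing $b_t$. It can do so with $x_t,z_t,u_t=O_H(1)$, so the run stays in the band.*

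*Proof.* Let $F(\xi)=f(r^*(1+\xi))/B^*$ and $G(\xi)=g(y^*(1+\xi))/L^*$. For small $\eta$, both are $C^2$ and at least $1/2$ on $[-3\eta,3\eta]$. The pool mechanics read

$$u_t=v_t+\frac{b_t}{G(\delta z_{t-1})},\qquad z_t=x_t+u_t+\delta x_tu_t-\frac{s_t-s_{t-1}}{G(\delta z_{t-1})},\tag{7}$$

$$v_{t+1}=\frac1\delta\Big(\frac{F(\delta x_t)}{G(\delta z_t)}-1\Big)=-dx_t-ez_t+O\big(\delta(x_t^2+z_t^2)\big).\tag{8}$$

(i) By induction, (7) gives $|\delta z_t|\le2\eta+\eta^2+2\sigma\delta\le3\eta$, so the expansion (8) applies. These equations also give $|v_{t+1}|\le|u_{t+1}|+2$ and

$$v_{t+1}=-Sx_t+O(\eta|x_t|)+O(1+|u_t|).$$

The constant in the first error term depends only on $F$ and $G$. For small $\eta$ that term can be absorbed, which gives $|x_t|+|z_t|=O(1+|u_t|+|u_{t+1}|)$. Hence $1/G(\delta z_{t-1})=1+O(\delta M_t)$. Substituting back gives $u_t=v_t+b_t+O(\delta M_t)$ and

$$-Sx_t=v_{t+1}+e(v_t+b_t-s_t+s_{t-1})+O(\delta M_t^2).$$

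Since $q_t=v_t+s_{t-1}$, these are (5) and (6).

(ii) Suppose $|v_t|\le H$ and $|\delta z_{t-1}|\le3\eta$, as holds at $t=1$. Then $|u_t|\le H+2$. Choose $R$ with $SR>H+e(H+2+2\sigma)+1$. For $|x_t|\le R$, equations (7) and (8) give $z_t=O_H(1)$ and

$$|v_{t+1}+Sx_t|\le e(H+2+2\sigma)+O_H(\delta).$$

By continuity, $v_{t+1}$ takes every value in $[-H,H]$ as $x_t$ ranges over $[-R,R]$. This closes the induction. ∎

The next identity underlies both bounds on the payoff.

**Lemma 8.** *Fix $p\in[0,1]$ and put $w_t=b_t-p$. On a run that stays in the band, for every interval of slots $I=\{t_1,\dots,t_2\}$,*

$$\sum_{t\in I}\big(\pi_t-(1+e)pu_t\big)=\sum_{t\in I}\big(ap-p^2+A_t\big)+O\Big(1+|q_{t_1}|+|q_{t_2+1}|+\delta\sum_{t\in I}M_t^2\Big),$$

*where*

$$A_t=\big(a+(e-1)p\big)w_t+ew_t^2-(1+e)s_tw_t+q_{t+1}(w_t+ew_{t+1}).$$

*Proof.* By (5) and (6), up to $O(\delta M_t^2)$ the summand on the left equals

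$$\big[ab_t+eb_t^2-(1+e)pb_t\big]+(1+e)\big[ps_{t-1}-b_ts_t\big]+\big[b_tq_{t+1}+(eb_t-(1+e)p)q_t\big].$$

The first bracket is $ap-p^2+(a+(e-1)p)w_t+ew_t^2$. Shift the index by one in the terms containing $s_{t-1}$ and $q_t$, which costs the stated boundary error. The last two groups become $-(1+e)s_tw_t$ and $q_{t+1}(w_t+ew_{t+1})$. ∎

### C.3 Proof of Theorem 2

**Case $e<1$.** Set $s_t=0$ and $x_t=b_t/S$. Then $\pi_t=ab_t-b_t^2\le W_0(a)$ in every slot. While $|u_t|\le2/(1-e)$, equations (7) and (8) give

$$u_{t+1}=b_{t+1}-b_t-eu_t+O(\delta).$$

For small $\delta$ this preserves the bound $|u_t|\le2/(1-e)$, which holds at $t=1$. Averaging gives $\limsup_T|\langle u\rangle_T|=O(\delta)$. The controller is therefore $O(\delta^2)$-accurate.

**Case $e\ge1$.** We use Algorithm 1. Its targets satisfy $|v_{t+1}|\le4+K+\sigma$. By Lemma 7(ii), the run stays in the band and $u_t,q_t=O_K(1)$. Until Step 5, assume $1-e\le a\le1+e$.

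*Step 1: accuracy.* If $p_n=0$, then $\ell=h=0$, $s_t=0$ and $j_t\ge0$. Equation (5) gives $u_{t+1}\le-3+O_K(\delta)$ for every $t$ in the block. The first slot of the block contributes only $O_K(1/N)$ to $\bar u_n$. Hence $\bar u_n\le0$ for large $N$ and small $\delta$. Similarly, $p_n=1$ implies $\bar u_n\ge0$.

Thus $\theta_n$ cannot decrease while it is at most $0$, and cannot increase while it is at least $1$. Its steps are bounded, so it stays bounded. The partial sums of $\bar u_n$ are therefore bounded, and $\langle u\rangle_T\to0$. Since $u_t=O_K(1)$, the controller is $O_K(\delta^2)$-accurate.

*Step 2: one block.* Fix a block with reference position $p$, and put $w_t=b_t-p$. Let $Q$ be the sum of $w_t$ over the block. We bound the terms of $A_t$, using $q_{t+1}=c_t-Kj_t$.

First,

$$w_t+ew_{t+1}=b_t-\big((1+e)p-eb_{t+1}\big),$$

and the subtracted point lies in $J$. Since $b_t\in[0,1]$, the point $b_t^\circ$ is also the projection of $b_t$ onto $J$. Hence

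$$j_t(w_t+ew_{t+1})\ge j_t^2.\tag{9}$$

Second, let $\Psi(y)=\int_0^y\operatorname{clip}(\xi/\sqrt N)\,d\xi$. Then $\Psi(y)\ge|y|-\sqrt N/2$, and

$$\Psi(Q_t)-\Psi(Q_{t-1})\le\operatorname{clip}(Q_{t-1}/\sqrt N)\,w_t+\frac1{2\sqrt N}.$$

Summing gives $\sum c_tw_t\le-4|Q|+4\sqrt N$. This also holds for $p\in\{0,1\}$, where $w_t$ has constant sign and $\sum c_tw_t=-4|Q|$. Within a block, $c_t$ changes by at most $4/\sqrt N$ per slot. Therefore

$$\sum c_t(w_t+ew_{t+1})\le-4(1+e)|Q|+O(\sqrt N).\tag{10}$$

Third, put $w_t^\circ=b_t^\circ-p$ and $\kappa=e-(1+e)k\in[0,e]$. We have $s_t=kw_t^\circ+k(p-\ell)$, $w_t=w_t^\circ+j_t$, and $|w_t|,|w_t^\circ|\le1$. It follows that

$$ew_t^2-(1+e)s_tw_t\le\kappa(w_t^\circ)^2-(1+e)k(p-\ell)w_t+3e|j_t|.$$

The inequality $(b_t^\circ-\ell)(h-b_t^\circ)\ge0$ gives

$$(w_t^\circ)^2\le(p-\ell)(h-p)+(h+\ell-2p)w_t^\circ .$$

Since $|h+\ell-2p|\le1$, we obtain

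$$ew_t^2-(1+e)s_tw_t\le\kappa(p-\ell)(h-p)+c'w_t+4e|j_t|,\tag{11}$$

where $c'$ is constant over the block and $|c'|\le2e$.

Insert (9)–(11) into Lemma 8. The total coefficient of $w_t$ satisfies $|a+(e-1)p+c'|\le4e$, so the term $-4(1+e)|Q|$ absorbs the linear terms. Also $4e|j_t|-Kj_t^2\le4e^2/K$. The block average $\bar\pi_n$ therefore satisfies

$$\bar\pi_n\le\Phi(p_n)+(1+e)p_n\bar u_n+\frac{4e^2}K+O_K(N^{-1/2}+\delta),\tag{12}$$

where $\Phi(p)=ap-p^2+\kappa(p-\ell)(h-p)$.

*Step 3: $\Phi\le W(a)$.* Put $p_-=\frac1{1+e}$ and $p_+=\frac e{1+e}$. Substituting the definitions of $\ell,h,k$ gives $\Phi(p)=ap-p^2+\Gamma(p)^+$, where

$$\Gamma(p)=\begin{cases}e^2p^2-e\sigma p,&0\le p\le p_-,\\ \big(e-(1+e)\sigma\big)p(1-p),&p_-\le p\le p_+,\\ e^2(1-p)^2-e\sigma(1-p),&p_+\le p\le1.\end{cases}$$

The formulas agree at the junctions. By (2), $ap-p^2\le W(a)$ everywhere, and $ap-p^2+\Gamma(p)\le W(a)$ on $[p_-,p_+]\cup\{0,1\}$. On each outer interval the latter function is convex, because $e\ge1$. It is therefore at most $W(a)$ there too.

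*Step 4: summing the blocks.* Let $\Lambda(\theta)=\int_0^\theta\min\{1,\xi^+\}\,d\xi$. Then $\Lambda\ge0$, $\Lambda(\theta_1)=0$, and

$$\Lambda(\theta_{n+1})\le\Lambda(\theta_n)-\gamma p_n\bar u_n+\tfrac12\gamma^2\bar u_n^2 .$$

The average of $p_n\bar u_n$ over any initial sequence of blocks is thus at most $O_K(\gamma)$. By (12),

$$\limsup_T\langle\pi\rangle_T\le W(a)+\frac{4e^2}K+O_K(N^{-1/2}+\gamma+\delta).$$

Choose $K$, then $N$ and $\gamma$, and then $\delta$, so that the error is at most $\varepsilon$. None of these choices depends on $a$.

*Step 5: the remaining values of $a$.* For $p\in[p_-,p_+]$, the bracket in (2) is at most $p(1-(1+e)p)\le0$ when $a=1-e$. It is at most $e+((1+e)p-e)(1-p)\le e$ when $a=1+e$. Hence $W(1-e)=0$ and $W(1+e)=e$.

On a fixed run, $\pi_t$ is nondecreasing and 1-Lipschitz in $a$. The long-run payoff is therefore at most $\varepsilon$ for $a<1-e$, and at most $a-1+\varepsilon$ for $a>1+e$. Since $W(a)\ge\max\{0,a-1\}$, the theorem follows. ∎

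### C.4 Proof of Theorem 3

Accuracy gives $\limsup_T|\langle u\rangle_T|\le\zeta/\delta$ and $\limsup_T\delta\langle M^2\rangle_T=O(\delta+\zeta/\delta)$. In the band, $|q_t|\le\eta/\delta+O(1)$ uniformly in $t$, so the boundary terms of Lemma 8 vanish on averaging. Thus

$$\limsup_T\big|\langle\pi\rangle_T-(ap-p^2)-\langle A\rangle_T\big|\le C(\delta+\zeta/\delta).\tag{13}$$

(i) Here $w_t=0$ for all $t$, so $A_t=0$.

(ii) If $q_{t+1}>\tau$, then $b_{t+1}=1$ and

$$w_t+ew_{t+1}\ge-p+e(1-p)\ge0 .$$

Otherwise $b_{t+1}=0$ and

$$w_t+ew_{t+1}\le1-p-ep\le0 .$$

In both cases $q_{t+1}(w_t+ew_{t+1})\ge\tau(w_t+ew_{t+1})$. Since $b_t\in\{0,1\}$ and $0\le s_t\le\sigma$, we also have

$$w_t^2=p(1-p)+(1-2p)w_t,\qquad s_tw_t\le\sigma(1-p)(p+w_t).$$

Combining these gives

$$\langle A\rangle_T\ge\big(e-(1+e)\sigma\big)p(1-p)+\Big[a+e+(1+e)\big(\tau-p-\sigma(1-p)\big)\Big]\langle w\rangle_T-\frac{e|\tau|}T .$$

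The square bracket vanishes by the choice of $\tau$. Now apply (13). ∎

### C.5 Proof of Corollary 4

Theorem 3 gives the lower bound $W(a)$, since $\varepsilon_0\to0$. For each $\varepsilon>0$, the controller of Theorem 2 is eventually $\zeta$-accurate. This gives the matching upper bound.

For $e\ge1$, the inequality $p(1-p)\le1/4$ gives the upper bound in (3), and $a=1$, $p=1/2$ attains it. For $e<1$ we have $W=W_0$.

Finally, let $a=\sigma=0$. Then $W_0(0)=0$, and the bracket in (2) is $ep-(1+e)p^2$. For $1\le e\le2$, its maximum over the allowed range is at $p=1/(1+e)$. For $e\ge2$, it is at $p=e/(2(1+e))$. Substitution gives the stated values. ∎

### C.6 Proof of Proposition 5

Lemma 7(ii) shows that the controller is feasible and that $u_t=O(1)$. Equation (5) gives $u_t=b_t-b_{t-1}+O(\delta)$, which implies $O(\delta^2)$-accuracy. By (6),

$$\pi_t=ab_t+(e-1)b_t^2-eb_tb_{t-1}+O(\delta).$$

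Use $b_t^2\le b_t$ and $b_tb_{t-1}\ge\max\{0,b_t+b_{t-1}-1\}$. With $p=\langle b\rangle_T$,

$$\langle\pi\rangle_T\le(ap-p^2)+\big[p^2+(e-1)p-e(2p-1)^+\big]+O(\delta+1/T).$$

The square bracket increases on $[0,1/2]$. On $[1/2,1]$ it equals $(e-p)(1-p)$ and decreases. Its maximum is therefore $(2e-1)/4$. ∎

### C.7 Proof of Theorem 6

The Gram matrix $[1/(1-\lambda_i\bar\lambda_j)]$ is positive definite. Hence $\mu^*$ is finite, and $P_{\mu^*}$ is singular if $\mu^*>0$. Write $\hat x(\lambda)=\sum_{t\ge0}x_t\lambda^t$, and similarly for other sequences. For bounded sequences, (4) becomes

$$(1+E)\hat u+(D+E)\hat x=\hat w\qquad(|\lambda|<1).\tag{14}$$

(i) Take a nonzero $\alpha\in\ker P_{\mu^*}$ and put $w_t=\sum_j\alpha_j\bar\lambda_j^{\,t}$. This sequence is nonzero because the $\lambda_j$ are distinct. The pairs $(\lambda_i,\beta_i)$ are closed under conjugation, so $\bar w$ also comes from a kernel vector. Passing to the real or imaginary part, we may take $w$ real and nonzero.

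Evaluating (14) at $\lambda_i$ gives $\hat x(\lambda_i)=\beta_i\hat w(\lambda_i)$ for every bounded solution. Hence

$$\sum_tw_tx_t=\sum_{i,j}\frac{\bar\alpha_i\beta_i\alpha_j}{1-\lambda_i\bar\lambda_j},\qquad\sum_tw_t^2=\sum_{i,j}\frac{\bar\alpha_i\alpha_j}{1-\lambda_i\bar\lambda_j}.$$

Both sums are real, so

$$2\sum_t w_tx_t+2\mu^*\sum_t w_t^2=\bar\alpha^{\mathsf T}P_{\mu^*}\alpha=0 .$$

(ii) We use the half-plane form of Pick's theorem [14]. An analytic function on the disk with nonnegative real part and values $\omega_i$ at distinct points $\lambda_i$ exists if and only if $[(\omega_i+\bar\omega_j)/(1-\lambda_i\bar\lambda_j)]$ is positive semidefinite. It yields an analytic $X_0$ with $X_0(\lambda_i)=\beta_i$ and $\operatorname{Re}X_0\ge-\mu^*$. If $n=0$, take $X_0=0$.

Replace $X_0(\lambda)$ by $X_0(\rho_0\lambda)$ with $\rho_0<1$ close to $1$, and truncate its Taylor series at high order. Restore the interpolation values by adding a small Lagrange polynomial. Then average the result with its reflection under complex conjugation. This produces a real polynomial $X_1$ with $X_1(\lambda_i)=\beta_i$ and $\operatorname{Re}X_1>-\mu$ on the closed disk.

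For $\rho\in(0,1)$, define

$$X(\lambda)=X_1(\lambda)+\Big(\frac1S-X_1(1)\Big)\frac{1-\rho}{1-\rho\lambda}\prod_i\frac{\lambda-\lambda_i}{1-\lambda_i}.$$

Then $X(\lambda_i)=\beta_i$ and $X(1)=1/S$. On the closed disk, the factor $(1-\rho)/(1-\rho\lambda)$ has modulus at most one and real part in $[0,1]$. On a sufficiently small neighborhood of $\lambda=1$, uniformly in $\rho$, the real part of $X$ is therefore arbitrarily close to a convex combination of $X_1(1)$ and $1/S$. Both exceed $-\mu$. Outside that neighborhood, the factor tends to zero uniformly as $\rho\uparrow1$. So for $\rho$ close to $1$, we have $\operatorname{Re}X>-\mu$ on the closed disk.

Now put

$$Y=\frac{1-(D+E)X}{1+E}.$$

Its numerator vanishes at each $\lambda_i$, so $Y$ is a real rational function with no poles in the closed disk. Also $Y(0)=1$ and $Y(1)=0$. The controller $Y\hat x=X\hat u$ is causal because $Y(0)=1$.

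Since $(1+E)Y+(D+E)X=1$, equation (14), read as an identity of formal power series, gives $\hat u=Y\hat w$ and $\hat x=X\hat w$. The loop is therefore stable, and $Y(1)=0$ gives zero steady-state utilization error. By Parseval's identity,

$$\sum_tw_tx_t=\frac1{2\pi}\int_{|\lambda|=1}\operatorname{Re}X(\lambda)\,|\hat w(\lambda)|^2\,|d\lambda|\ge-\mu\sum_tw_t^2 .\qquad∎$$
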